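# A Short Proof of the Error Bound for Learning Memory Kernels in Generalized Langevin Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang and Lu estimate the memory kernel of a generalized Langevin equation by minimizing a weighted Sobolev loss, and they bound the kernel error by the errors in two correlation functions. We give a shorter proof of this bound, with the same constants and weaker hypotheses. After one application of Plancherel's theorem, it consists of comparing the estimator with the kernels on the segment that joins it to the true kernel. It needs neither an intermediate estimator nor an exact solution of a perturbed Volterra equation. Two examples show that such a solution may fail to exist and that the bound can hold with equality.

## 1 Introduction

In the generalized Langevin equation (GLE) of Mori [Mor65] and Zwanzig [Zwa61], unresolved variables act on the resolved ones through noise and a memory kernel. The kernel $\gamma$ is tied to two correlation functions by a Volterra equation of the first kind, $g=\gamma*h$. In practice both $g$ and $h$ come from data, so the operator and the right-hand side both carry errors.

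Regularization methods for first-kind Volterra equations are surveyed in [Lam00], and statistical deconvolution with a noisy operator is studied in [Var13]. For the GLE, kernels have been fitted by rational approximation [LBL16] and by Prony's method [BSJ+21]. Lang and Lu [LL24] introduced a loss based on an exponentially weighted Sobolev norm. Their main result, Theorem 4.2 in the arXiv version, bounds the error of its minimizer by the errors in the estimates $g_\varepsilon$ and $h_\varepsilon$.

The only earlier proof of that theorem known to us is the original one. It derives coercivity from Plancherel's theorem and first treats the case of exact $h$. For the general case it introduces a third kernel, fitted to the mixed data $(g,h_\varepsilon)$, and a second coercivity statement centered at that kernel. It then splits the error in two and estimates each part. The argument uses that minimizers solve the perturbed Volterra equations exactly, which the hypotheses do not guarantee (Section 4.1).

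Our proof keeps only the Plancherel computation, which is due to [LL24] and is proved again below. The remaining steps are replaced by one observation: the error of the estimator, convolved with $h_\varepsilon$, is no larger than the residual of the true kernel. This gives both parts of the theorem at once, over any convex class of candidates containing $\gamma$.

The principle behind this observation is classical. It is the projection argument for Ivanov's quasi-solutions [Iva62], and it is familiar from the perturbation theory of least squares [Wed73]. For a different, finite-dimensional kernel estimator, Yang, Gao and Chen [YGC26, after Theorem 3.1] also collect the data and operator errors in one residual. Our contribution is to show that this principle gives the full theorem of [LL24] directly.

Section 2 fixes the notation and lists the textbook facts that we use. Section 3 contains the whole proof. Section 4 gives two examples, on which the proof does not depend, and Section 5 concludes.

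## 2 Preliminary

### 2.1 Generalized Langevin and Volterra equations

Functions of time are real-valued and defined on $[0,\infty)$, and $(k*f)(t)=\int_0^t k(t-s)f(s)\,ds$. The scalar GLE with unit mass is

$$v'=F(v)-\gamma*v+R,$$

where the noise $R$ is uncorrelated with $v(0)$. Put $h(t)=\mathbb E[v(t)v(0)]$ and $g(t)=\mathbb E[F(v(t))v(0)]-h'(t)$. Correlating the equation with $v(0)$ gives

$$g=\gamma*h. \tag{2.1}$$

We assume (2.1) throughout and use nothing else about the dynamics.

### 2.2 Laplace transform

Fix $\omega>0$ and let $d\rho=e^{-2\omega t}dt$. For $f\in L^2(\rho)$ and $z=\omega+i\tau$, the Laplace transform $\widehat f(z)=\int_0^\infty e^{-zt}f(t)\,dt$ is understood as the $L^2$ Fourier transform of $e^{-\omega t}f(t)$, extended by zero to $t<0$. Multiplication by $e^{-\omega t}$ distributes over convolution. Hence Plancherel's theorem and the convolution theorem for $L^1*L^2$ [SW71, Chapter I] take the following form.

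**(P)** If $f\in L^2(\rho)$, then $\|f\|_{L^2(\rho)}^2=\frac1{2\pi}\int_{\mathbb R}|\widehat f(\omega+i\tau)|^2\,d\tau$.

**(C)** If also $e^{-\omega t}k\in L^1(0,\infty)$, then $k*f\in L^2(\rho)$ and $\widehat{k*f}=\widehat k\,\widehat f$.

### 2.3 Sobolev norm loss function

Fix $\alpha_1,\alpha_2>0$. Let $H^1_\alpha(\rho)$ be the Hilbert space of locally absolutely continuous functions $u$ with $u,u'\in L^2(\rho)$, normed by

$$\|u\|_{H^1_\alpha(\rho)}^2=\alpha_1\|u\|_{L^2(\rho)}^2+\alpha_2\|u'\|_{L^2(\rho)}^2 .$$

Given estimates $g_\varepsilon$ and $h_\varepsilon$, the loss of a candidate kernel $\theta$ is

$$\mathcal E_{g_\varepsilon,h_\varepsilon}(\theta)=\|g_\varepsilon-\theta*h_\varepsilon\|_{H^1_\alpha(\rho)}^2 .$$

The candidates range over a convex set $\mathcal C\subset L^2(\rho)$ that contains $\gamma$, and $\gamma_{g_\varepsilon,h_\varepsilon}$ denotes a minimizer over $\mathcal C$. This covers $\mathcal C=L^2(\rho)$, as well as the linear space of smooth, exponentially decaying candidates used in [LL24].

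The constants in the error bound are

$$m_\omega^k=\inf_{\operatorname{Re}z=\omega}\big(\alpha_1+\alpha_2|z|^2\big)|\widehat k(z)|^2,\qquad M_\omega^k=\sup_{\operatorname{Re}z=\omega}\big(\alpha_1+\alpha_2|z|^2\big)|\widehat k(z)|^2 .$$

## 3 Identifiability

We work under two assumptions.

**Assumption 1.** The functions $\gamma,h,g,h_\varepsilon,g_\varepsilon$ belong to $C^1[0,\infty)$. They and their first derivatives decay exponentially.

**Assumption 2.** $m_\omega^{h_\varepsilon}>0$.

Both are contained in the assumptions of [LL24], including in the case $h_\varepsilon=h$. That paper also asks for smoothness and for $m_\omega^\gamma,m_\omega^h>0$.

### 3.1 Coercivity

**Lemma 3.1.** *Let $k\in C^1[0,\infty)$, with $k$ and $k'$ exponentially decaying. Then $M_\omega^k<\infty$. For every $f\in L^2(\rho)$ we have $k*f\in H^1_\alpha(\rho)$ and*

$$m_\omega^k\|f\|_{L^2(\rho)}^2\le\|k*f\|_{H^1_\alpha(\rho)}^2\le M_\omega^k\|f\|_{L^2(\rho)}^2 . \tag{3.1}$$

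*Proof.* Integration by parts gives $z\widehat k=k(0)+\widehat{k'}$. Thus $\widehat k$ and $z\widehat k$ are bounded on $\operatorname{Re}z=\omega$, and $M_\omega^k<\infty$. By Fubini's theorem, $k*f$ is a primitive of $k(0)f+k'*f$. By (C), the functions $k*f$ and $(k*f)'$ therefore lie in $L^2(\rho)$, with transforms $\widehat k\widehat f$ and $z\widehat k\widehat f$. Now (P) gives

$$\|k*f\|_{H^1_\alpha(\rho)}^2=\frac1{2\pi}\int_{\mathbb R}\big(\alpha_1+\alpha_2|z|^2\big)|\widehat k(z)|^2\,|\widehat f(z)|^2\,d\tau .$$

The factor multiplying $|\widehat f|^2$ lies between $m_\omega^k$ and $M_\omega^k$, so (P) applied to $f$ yields (3.1). ∎

By (2.1), $\mathcal E_{g,h}(\theta)=\|h*(\theta-\gamma)\|_{H^1_\alpha(\rho)}^2$. The case $k=h$, $f=\theta-\gamma$ of (3.1) is therefore the coercivity theorem [LL24, Theorem 4.1].

### 3.2 Error bound

Items 1 and 2 below are the two assertions of [LL24, Theorem 4.2].

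**Theorem 3.2.** *Under Assumptions 1 and 2, every minimizer $\gamma_{g_\varepsilon,h_\varepsilon}$ satisfies*

$$\sqrt{m_\omega^{h_\varepsilon}}\,\|\gamma-\gamma_{g_\varepsilon,h_\varepsilon}\|_{L^2(\rho)}\le\sqrt{M_\omega^\gamma}\,\|h-h_\varepsilon\|_{L^2(\rho)}+\|g-g_\varepsilon\|_{H^1_\alpha(\rho)} . \tag{3.2}$$

*In particular:*

1. *If $h_\varepsilon=h$, then*

$$\|\gamma-\gamma_{g_\varepsilon,h}\|_{L^2(\rho)}^2\le\frac1{m_\omega^h}\|g-g_\varepsilon\|_{H^1_\alpha(\rho)}^2 .$$

2. *In general,*

$$\|\gamma-\gamma_{g_\varepsilon,h_\varepsilon}\|_{L^2(\rho)}^2\le\frac2{m_\omega^{h_\varepsilon}}\Big(M_\omega^\gamma\|h-h_\varepsilon\|_{L^2(\rho)}^2+\|g-g_\varepsilon\|_{H^1_\alpha(\rho)}^2\Big).$$

*Proof.* Let $e=\gamma_{g_\varepsilon,h_\varepsilon}-\gamma$ and $u=h_\varepsilon*e$. By (2.1), the residual of the true kernel is

$$r:=g_\varepsilon-\gamma*h_\varepsilon=\gamma*(h-h_\varepsilon)+(g_\varepsilon-g).$$

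For $0\le s\le1$, the kernel $\gamma+se$ belongs to $\mathcal C$ and has loss $\|r-su\|_{H^1_\alpha(\rho)}^2$. On $[0,1]$ this quadratic is smallest at $s=1$, so its derivative there is nonpositive. That is,

$$\|u\|_{H^1_\alpha(\rho)}^2\le\langle r,u\rangle_{H^1_\alpha(\rho)} .$$

Consequently,

$$\sqrt{m_\omega^{h_\varepsilon}}\,\|e\|_{L^2(\rho)}\le\|u\|_{H^1_\alpha(\rho)}\le\|r\|_{H^1_\alpha(\rho)}\le\sqrt{M_\omega^\gamma}\,\|h-h_\varepsilon\|_{L^2(\rho)}+\|g-g_\varepsilon\|_{H^1_\alpha(\rho)} .$$

The first step is (3.1) with $k=h_\varepsilon$, the second is Cauchy–Schwarz, and the third is the triangle inequality together with (3.1) for $k=\gamma$. This proves (3.2). Squaring gives item 1 and, since $(a+b)^2\le2a^2+2b^2$, item 2. ∎

**Remark 3.3 (Existence).** If $\mathcal C$ is closed, for instance if $\mathcal C=L^2(\rho)$, there is exactly one minimizer. Indeed, (3.1) shows that $\theta\mapsto h_\varepsilon*\theta$ is bounded and bounded below. It therefore maps $\mathcal C$ bijectively onto a nonempty closed convex subset of $H^1_\alpha(\rho)$. By the Hilbert projection theorem, such a set has a unique point nearest to $g_\varepsilon$.

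**Remark 3.4 (Coercivity cannot be avoided).** Let $f$ and $f'$ be smooth and exponentially decaying, and take $g_\varepsilon=g+h*f$. Then $\gamma+f$ minimizes $\mathcal E_{g_\varepsilon,h}$, and item 1 becomes the lower bound in (3.1) for $k=h$. Every proof of the theorem therefore establishes that inequality for such $f$.

## 4 Examples

In both examples we take $\mathcal C=L^2(\rho)$, $\omega=\frac12$ and $(\alpha_1,\alpha_2)=(\frac23,\frac13)$. The true functions are those of the GLE with $F=0$, $\gamma(t)=e^{-t}$ and $h(0)=1$:

$$\widehat\gamma(z)=\frac1{z+1},\qquad\widehat h(z)=\frac{z+1}{z^2+z+1},\qquad\widehat g(z)=\frac1{z^2+z+1}.$$

On the line $\operatorname{Re}z=\frac12$,

$$\alpha_1+\alpha_2|z|^2=\tfrac13|z+1|^2=\tfrac13|z-2|^2 . \tag{4.1}$$

Hence $m_\omega^\gamma=M_\omega^\gamma=\frac13$. Also $m_\omega^h>0$, because $\widehat h$ has no zero on the line and $z\widehat h(z)\to1$ at infinity. Both examples below satisfy the assumptions of [LL24] on the true and estimated functions.

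### 4.1 A perturbed equation with no solution

Take $g_\varepsilon=g$ and $h_\varepsilon(t)=(1-3t)e^{-t}$, so that $\widehat{h_\varepsilon}(z)=(z-2)/(z+1)^2$. By (4.1), $m_\omega^{h_\varepsilon}=M_\omega^{h_\varepsilon}=\frac13$.

For any $\theta\in L^2(\rho)$, the Laplace integral converges absolutely at $z=2$ by Cauchy–Schwarz. Thus

$$\widehat{\theta*h_\varepsilon}(2)=0\ne\tfrac17=\widehat g(2).$$

So $g=\theta*h_\varepsilon$ has no solution in $L^2(\rho)$. The minimum of the loss is attained by Remark 3.3, and is therefore positive.

The proof in [LL24] uses the identity

$$\mathcal E_{g,h_\varepsilon}(\gamma_{g_\varepsilon,h_\varepsilon})=\|g-g_\varepsilon\|_{H^1_\alpha(\rho)}^2 .$$

Here its left side is positive and its right side is zero. Exact solvability also fails whenever $g_\varepsilon(0)\ne0$, however small the perturbation, because $\theta*h_\varepsilon$ vanishes at $0$. Theorem 3.2 shows that the bounds stated in [LL24] hold in both situations.

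### 4.2 A case of equality

Take $h_\varepsilon=\gamma$, let $d=h-h_\varepsilon\ne0$, and put $g_\varepsilon=g+c\,\gamma*d$ with $c\ge0$. Since $g=\gamma*\gamma+\gamma*d$, we have

$$g_\varepsilon=h_\varepsilon*\big(\gamma+(1+c)d\big).$$

The minimizer is therefore $\gamma+(1+c)d$. By (3.1), $\|\gamma*d\|_{H^1_\alpha(\rho)}=\|d\|_{L^2(\rho)}/\sqrt3$, so both sides of (3.2) equal $(1+c)\|d\|_{L^2(\rho)}/\sqrt3$.

For $c=1$, both sides of item 2 equal $4\|d\|_{L^2(\rho)}^2$. The factor $2$ in that bound cannot be lowered.

## 5 Conclusion and future work

The error bound of [LL24] follows from Plancherel's theorem and the minimality of the estimator along one segment. The proof applies whether or not the perturbed Volterra equation has a solution. It also allows convex constraints that the true kernel satisfies, such as the positive definiteness required by the fluctuation-dissipation relation.

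Like the original theorem, ours concerns the minimizer of the unpenalized loss, with the errors in $g_\varepsilon$ and $h_\varepsilon$ taken as given. A guarantee for the complete algorithm of [LL24] would also have to account for the Prony step, the finite basis and the regularization term.
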